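\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ds}{\Delta^{\ast}}
\newcommand{\ws}{w^{\ast}}
\newcommand{\fs}{f^{\ast}}
\newcommand{\Norm}[1]{\Vert #1\Vert}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\lo}{lo}
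\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sign}

\title{Metric and Preference Learning under Unknown Noise:\\ Certificates and Polynomial-Time Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two tasks in a Hilbert space: learning a Mahalanobis metric from triplet comparisons, and learning a metric together with an ideal point from pairwise comparisons. Items are drawn independently from an arbitrary distribution on the unit ball. Each answer is wrong with a probability that depends on the query in an unknown way and may approach $1/2$. We show that both tasks can be solved to arbitrary accuracy in polynomial time, with no dependence on the dimension. Under Tsybakov noise with any exponent $\alpha$, a kernel algorithm running in time $(\eps\gamma)^{-O(1/\alpha)}$ returns a model whose mistakes on comparisons with gap above $\gamma$ have probability at most $\eps$. For the ideal point task in finite dimension we replace $1/\gamma$ by $\log(1/\gamma)$, which gives the Bayes risk up to $\eps$ on integer data without a margin assumption. The same improvement for triplets would learn halfspaces with Massart noise to optimal error, a cryptographically hard problem. The proof uses unlabeled items to find where a wrong metric is wrong, and an auxiliary perceptron to confirm this from the noisy answers.
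\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}
Similarity and preference are often learned from comparisons. In metric learning, a person says whether $x$ is closer to $y$ or to $z$ \cite{JMN17}. In simultaneous metric and preference learning, a person says which of $y$ and $z$ is better, and the better item is modeled as the one nearer to an unknown ideal point in an unknown metric \cite{XD20,CMVN22}. The answers are noisy, and some questions are much harder than others. The learner wants to recover the true comparisons without knowing how the noise varies.

Kernels make both models nonlinear. Morteza \cite{Mor25} proved representer theorems that reduce empirical risk minimization for the two tasks to finite dimension, for the $0/1$ loss as well as for convex losses. The reduced $0/1$ problem, however, comes with no efficient algorithm. Tatli, Chen, Mason, Nowak and Vinayak \cite{TCMNV25} formulated the statistical problem for triplets: the three items are independent, each answer is correct with a query-dependent probability above $1/2$, and the goal is small $0/1$ risk. They set this objective aside as intractable and proved guarantees for convex surrogates. A surrogate does not settle the matter, since its minimizer can order items wrongly even with infinite data \cite{DMJ10}.

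There is good reason to expect intractability. In suitable features both tasks ask for a halfspace. Suppose that every error probability is at most a constant below $1/2$, which is called Massart noise. Even then, halfspaces cannot be learned to optimal error in polynomial time if Learning with Errors is subexponentially hard \cite{DKMR22}. Under Tsybakov noise, where error probabilities may approach $1/2$, the polynomial-time algorithm of \cite{DKKTZ21} needs a well-behaved distribution, such as an isotropic log-concave one, and its cost grows with the dimension. Its application to preferences \cite{GJV24} inherits both restrictions, and kernel features meet neither.

We prove that the two comparison tasks are nevertheless tractable for every item distribution. Our contributions are the following.
\begin{itemize}
\item We give a dimension-free polynomial-time algorithm for both tasks (Theorem \ref{thm:main}). Besides the absence of bias toward the wrong answer, it requires only that nearly uninformative answers be rare. This covers Massart noise, Tsybakov noise with every exponent, and unknown link functions.
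\item The algorithm accesses items only through a kernel, and returns a positive semidefinite metric and an ideal point with finite kernel expansions (Proposition \ref{prop:kernel}).
\item For the simultaneous task in finite dimension, we reduce the dependence on the margin to polylogarithmic under the same kind of noise (Theorem \ref{thm:log}). We show that this is impossible for triplets unless Massart halfspaces are easy (Proposition \ref{prop:hard}).
\end{itemize}
We know of no published distribution-free polynomial-time guarantee of this kind for triplets, even under Massart noise, or for either task under Tsybakov noise. Our polynomials have large degree. The results establish tractability, and we make no claim about practical speed.

Section \ref{sec:problem} defines the model. Section \ref{sec:tools} presents the two main tools, and Section \ref{sec:theorems} states the learning theorems. Section \ref{sec:alg} gives the algorithms and Section \ref{sec:limits} the lower bounds. Earlier work is discussed in Section \ref{sec:related} and open questions in Section \ref{sec:con}. The longer proofs and the standard facts we use are in the appendix.

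\section{Metric and Preference Learning Problem with Noisy Answers}
\label{sec:problem}
We treat the two tasks in one notation. Let $\mu$ be a probability distribution on a set $\cX$ of items, and let $\cK$ be a separable real Hilbert space.

\begin{deff}[Comparison model]
\label{def:model}
Let $\phi:\cX\times\cX\to\cK$ be a known map with $\Norm{\phi}\le1/2$. In the \emph{triplet task} $\phi$ is symmetric. In the \emph{pair task} it ignores its first argument. Let $\cW$ be a known closed convex subset of the unit ball of $\cK$ that contains $0$ and the unknown parameter $\ws$. A \emph{query} is a triple $q=(x,y,z)$ of independent items with law $\mu$, and its \emph{answer} is a random sign $Y$. The learner receives independent copies of $(q,Y)$.
\end{deff}

In the pair task, $x$ is a dummy item that does not affect $Y$. A \emph{score} is a function $f:\cX\times\cX\to\R$, and its \emph{gap} on $q$ is $\Delta_f=f(x,y)-f(x,z)$. A parameter $w$ defines the score $\inn{w,\phi}$, with gap
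\[
\Delta_w=\inn{w,Z},\qquad Z=\phi(x,y)-\phi(x,z),\qquad \Norm{Z}\le1 .
\]
We write $\fs$ and $\Ds$ for the score and gap of $\ws$.

In the following two instances, the items lie in the unit ball of a separable Hilbert space $\cH$, the operator $A$ is positive semidefinite, and $\Norm{x}_A^2=\inn{Ax,x}$. Other norm bounds are handled by rescaling.

\paragraph{Metric Learning from Triplet Comparisons}
Let $\cK$ be the space of self-adjoint Hilbert--Schmidt operators on $\cH$, and let $\cW$ consist of its positive semidefinite elements of norm at most one. With $\phi(x,y)=\frac18(x-y)\otimes(x-y)$, the gap of $A$ is $\frac18(\Norm{x-y}_A^2-\Norm{x-z}_A^2)$.

\paragraph{Simultaneous Metric and Preference Learning}
Define $\cK$ and $\cW$ in the same way on $\cH\oplus\R$. For a metric $A$ and an ideal point $u$, put
\[
\phi(x,y)=\tfrac14\,(y,1)\otimes(y,1),\qquad
w=\begin{pmatrix}A&-Au\\-(Au)^{\top}&\Norm{u}_A^2\end{pmatrix}.
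\]
The score of $w$ is $\frac14\Norm{y-u}_A^2$. Since $\Norm{Au}^2\le\Norm{A}_{\mathrm{HS}}\Norm{u}_A^2$, we have $w\in\cW$ whenever $\Norm{A}_{\mathrm{HS}}+\Norm{u}_A^2\le1$. The second term is the regularizer introduced in \cite{Mor25}.

\paragraph{Noise}
Let $m=m(q)=\E[Y\mid q]$. Throughout, we assume that no answer is more likely to be wrong than right:
\begin{equation}
\label{eq:N}
m\,\Ds\ge0 .\tag{N}
\end{equation}
When $\Ds\ne0$, the answer is thus correct with probability $(1+|m|)/2$.

\begin{deff}[Noise profiles]
For $\beta>0$, let
\[
\nu(\beta)=\E\big[|\Ds|\,\one\{|m|<\beta\}\big],\qquad
\nu_0(\beta)=\PP\big(\Ds\neq0,\ |m|<\beta\big)\ge\nu(\beta).
\]
\end{deff}

\begin{rmk}
\label{rmk:noise}
The assumption of \cite{TCMNV25} gives $m\ne0$ whenever $\Ds\ne0$, so both profiles tend to zero with $\beta$. The usual noise models specify the speed.
\begin{itemize}
\item Under \emph{Massart noise} with error probabilities at most $\eta<1/2$, $\nu_0(1-2\eta)=0$.
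\item Under \emph{Tsybakov noise} with parameters $\alpha\in(0,1)$ and $C_0\ge1$, $\nu_0(\beta)\le C_0\beta^{\alpha/(1-\alpha)}$ for all $\beta$.
\item If $|m|\ge a|\Ds|$ for some $a>0$, then $\nu(\beta)\le\beta/a$. This includes the Bradley--Terry and Thurstone models. It also allows a different unknown link function for each query.
\end{itemize}
\end{rmk}

\begin{deff}[Regret]
The regret of a score $f$ is $\Reg(f)=\E\big[|\Ds|\,\one\{\Delta_f\Ds\le0\}\big]$. We write $\Reg(w)$ for the regret of the score $\inn{w,\phi}$.
\end{deff}

Regret is measured against the true comparisons, and a predicted tie counts as a mistake. By Markov's inequality, $\PP(|\Ds|>\gamma,\ \Delta_f\Ds\le0)\le\Reg(f)/\gamma$. Let $\Err(w)=\PP(Y\ne\sgn\Delta_w)$, with $\sgn0=-1$, and let $\Err^{\ast}$ be the Bayes risk. By \eqref{eq:N}, the prediction of $w$ is optimal wherever $\Delta_w\Ds>0$ or $m=0$. Hence, for every $\gamma>0$,
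\begin{equation}
\label{eq:excess}
\Err(w)-\Err^{\ast}\le\PP\big(m\ne0,\ |\Ds|\le\gamma\big)+\Reg(w)/\gamma .
\end{equation}
Some margin term is unavoidable when $\cH$ is infinite-dimensional, because the models then have infinite VC dimension.

\paragraph{Cost}
The \emph{cost} of an algorithm counts its samples and operations. Operations are real arithmetic, square roots, uniform random numbers, symmetric eigendecompositions, evaluations of $\phi$, linear combinations and inner products in $\cK$, and projections onto $\cW$. Unlabeled items are obtained by ignoring answers.

\section{Witnesses and Certificates}
\label{sec:tools}
A \emph{weight} is a $[0,1]$-valued function of the query and of auxiliary random variables independent of $(q,Y)$. For every weight $U$, assumption \eqref{eq:N} gives
\begin{equation}
\label{eq:basic}
\big\langle\E[UYZ],\ws\big\rangle=\E\big[U|m||\Ds|\big]\ \ge\ \max\Big\{0,\ \beta\big(\E[U|\Ds|]-\nu(\beta)\big)\Big\}.
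\end{equation}
When a weight is constructed at random, expectations such as $\E[T\Ds]$ are taken over a fresh query and fresh auxiliary variables, with the construction held fixed.

\begin{deff}
Let $T$ be a weight that vanishes wherever $\Delta_f>0$. We call $T$ a \emph{witness} against $f$ if $\E[T\Ds]>0$, and a \emph{certificate} against $f$ if $\E[TY]>0$.
\end{deff}

A certificate can be checked from data, whereas a witness involves the unobserved gap. Our first tool finds witnesses without looking at any answer.

\begin{thm}[Witnesses from unlabeled items]
\label{thm:witness}
Let $\eps\in(0,1/2]$, and put
\[
L=\lceil(48/\eps)^4\rceil,\qquad c(\eps)=\eps/(32L^4).
\]
Given any score $f$ and access to unlabeled items, one can draw a weight $T$ that vanishes wherever $\Delta_f>0$ and has the following property in both tasks. If $\Reg(f)\ge\eps$, then $\E[T\Ds]\ge2c(\eps)$ with probability at least $2c(\eps)$. Drawing $T$ and evaluating it each take $\poly(L)$ items, operations and evaluations of $f$.
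\end{thm}
\begin{proof}
See Appendix \ref{app:witness}.
\end{proof}

\paragraph{The Idea of the Proof}
Fix $x$, sort a random sample by $f(x,\cdot)$, and follow the true score along the sorted list. Suppose first that it fluctuates. The true gaps between neighbors are then large, but their mean is almost zero because their sum telescopes. A random linear reweighting of the neighboring pairs therefore has a fair chance of making the mean positive.

Suppose instead that the true score changes little between neighbors. Then $y$ can be replaced by one of $L$ fixed landmarks with little change to $\fs(x,y)$. For triplets, symmetry lets us exchange the two arguments and replace $x$ as well. The true gap is now nearly constant on each of $L^4$ known classes of queries, and some class exposes the mistakes of $f$.

\medskip
A witness need not be a certificate, since the queries with positive gap may have much noisier answers than the others. Our second tool removes this obstacle.

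\begin{thm}[From a witness to a certificate]
\label{thm:certify}
Let $c,\beta,\delta\in(0,1/2]$ and $\tau=\beta c^2/64$. Given a weight $T$, Algorithm \ref{alg:certify} returns a weight $T'\le T$, using $\poly(1/\tau,\log(1/\delta))$ samples, operations and evaluations of $T$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] Either $T'=0$ or $\E[T'Y]\ge\tau$.
\item[(b)] If $\E[T\Ds]\ge c$ and $\nu(\beta)\le c^2/16$, then $\E[T'Y]\ge\tau$.
\end{enumerate}
Here $Z$ may be any function of the query and the auxiliary variables with $\Norm{Z}\le1$. Part (b) needs only that $\Ds=\inn{\ws,Z}$ satisfies \eqref{eq:N} and $\Norm{\ws}\le1$. Part (a) needs no assumption.
\end{thm}
\begin{proof}
See Appendix \ref{app:certify}.
\end{proof}

\begin{rmk}
The score $f$ in Theorem \ref{thm:witness} is arbitrary. The two theorems can therefore audit a dissimilarity obtained by any method. If its regret is large, repeating them finds a weighted set of queries on which the answers measurably contradict it.
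\end{rmk}

\section{Learning Theorems for Metrics and Preferences}
\label{sec:theorems}

\paragraph{A Dimension-Free Theorem for Both Tasks}
The following is our main result.

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ with the following property. Consider the triplet task or the pair task, with any item distribution $\mu$. Let $\eps,\beta\in(0,1/2]$ satisfy $\nu(\beta)\le\eps^{C}$. Then Algorithm \ref{alg:learn} has cost at most $(\eps\beta)^{-C}$ and returns $\hat w\in\cW$ such that $\Reg(\hat w)\le\eps$ with probability at least $1-\eps$.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{cor}
\label{cor:main}
Let $\eps,\gamma\in(0,1/2]$. In either task one can find $\hat w\in\cW$ such that, with probability at least $1-\eps$,
\[
\PP\big(|\Ds|>\gamma,\ \Delta_{\hat w}\Ds\le0\big)\le\eps
\quad\text{and}\quad
\Err(\hat w)\le\Err^{\ast}+\PP\big(m\ne0,\ |\Ds|\le\gamma\big)+\eps .
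\]
In the three noise models of Remark \ref{rmk:noise}, the cost is respectively
\[
\poly\Big(\frac1{\eps\gamma},\frac1{1-2\eta}\Big),\qquad
\Big(\frac{C_0}{\eps\gamma}\Big)^{O(1/\alpha)},\qquad
\poly\Big(\frac1{\eps\gamma},\frac1a\Big).
\]
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} with accuracy $\eps\gamma$ and the largest $\beta\le1/2$ that Remark \ref{rmk:noise} permits. Then use Markov's inequality and \eqref{eq:excess}.
\end{proof}

\begin{rmk}
Quadruplet queries, which compare the distances within two independent pairs, are also covered. They are the pair task in which an item is itself a pair.
\end{rmk}

\paragraph{Removing the Margin in the Simultaneous Task}
In finite dimension, the pair task can resolve exponentially small gaps.

\begin{thm}
\label{thm:log}
There is an absolute constant $C$ with the following property. Consider the pair task with $\cK=\R^D$, $D\ge2$, and any item distribution. Let $\eps,\beta,\gamma\in(0,1/2]$ and $M=D\log_2(1/\gamma)/\eps$. Suppose that $\cW$ contains a ball of radius $\gamma$ and that $\nu_0(\beta)\le M^{-C}$. Then an algorithm of cost at most $(M/\beta)^C$ returns, with probability at least $1-\eps$, a parameter $\hat w\in\cW$ with
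\[
\PP\big(|\Ds|>2\gamma,\ \Delta_{\hat w}\Ds\le0\big)\le\eps .
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

\begin{cor}
Consider simultaneous metric and preference learning in $\R^d$. Suppose that the items, the metric and the ideal point have $b$-bit integer entries, and that exact ties are answered by a fair coin. Under Tsybakov noise, for every item distribution, one can find a metric and an ideal point with $0/1$ risk at most $\Err^{\ast}+\eps$. The cost is $(C_0db/\eps)^{O(1/\alpha)}$ and the success probability is at least $1-\eps$.
\end{cor}
\begin{proof}
Here $D=(d+1)(d+2)/2$, and $\cW$ contains a ball of radius $1/(2\sqrt{d+1})$. After rescaling to Definition \ref{def:model}, every nonzero gap exceeds $2\gamma$ for some $\gamma=2^{-O(b+\log d)}$. Apply Theorem \ref{thm:log}, and read off $(A,u)$ as in Proposition \ref{prop:kernel} below.
\end{proof}

\section{Kernelized Algorithms}
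\label{sec:alg}
We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and $\Pi$ for projection onto a closed convex set.

The first algorithm trains an auxiliary parameter $v$, constrained to have positive mean gap under $T$. Each round either finds a certificate or moves $v$ closer to $\ws$.

\begin{alg}[Certification]
\label{alg:certify}
The input is $T,c,\beta,\delta$. Put $\tau=\beta c^2/64$. A hat denotes an empirical mean of fresh samples. The sample size is chosen so that, with probability at least $1-\delta$, all these means are within $\tau/4$ of their expectations.
\begin{enumerate}
\item Estimate $p=\E[TZ]$. If $\Norm{\hat p}<3c/4$, return $0$. Otherwise put
\[
\cV=\{v:\Norm{v}\le1,\ \inn{\hat p,v}\ge3c/4\},\qquad v=\hat p/\Norm{\hat p}.
\]
\item Repeat the following $\lceil16/\tau^2\rceil+1$ times.
\begin{enumerate}
\item Put $U=T\cdot(\Delta_v)_+$ and estimate $G=\E[UYZ]$. Put $h=\inn{\hat G,Z}/\Norm{\hat G}$, or $h=0$ if $\hat G=0$. Estimate $a_1=\E[Uh_+Y]$ and $a_2=\E[Uh_-Y]$.
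\item If $\hat a_1\ge5\tau/4$, return $Uh_+$.
\item If $\hat a_2\le-5\tau/4$, estimate $g=\E[T\,\one\{\Delta_v>0\}\,h_-YZ]$. Otherwise estimate $g=-\E[UZ]$.
\item Replace $v$ by $\Pi_{\cV}(v+\tau\hat g/2)$.
\end{enumerate}
\item Return $0$.
\end{enumerate}
\end{alg}

The second algorithm is a projected perceptron whose updates are weighted by certificates.

\begin{alg}[Learning]
\label{alg:learn}
The input is $\eps,\beta$. Put
\[
c=c(\eps),\qquad \tau=\frac{\beta c^2}{64},\qquad s=\frac{\beta c\eps}{8},\qquad \lambda=\frac{c\tau\eps}{4},\qquad N=\lceil(2\lambda s)^{-2}\rceil .
\]
Start from $w_1=0$. For $n=1,\dots,N$, with $w=w_n$, do the following.
\begin{enumerate}
\item Draw $T$ by Theorem \ref{thm:witness} for the score of $w$.
\item Run Algorithm \ref{alg:certify} on $T\,\one\{\Delta_w\le-s\}$ with parameters $c,\beta$ and $\delta=\lambda$. Call its output $T'$.
\item Define the weight $R$ by $R=sT'/|\Delta_w|$ where $|\Delta_w|\ge s$, and $R=\lambda$ elsewhere.
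\item On one fresh query, set $w_{n+1}=\Pi_{\cW}(w+RYZ/\sqrt N)$.
\end{enumerate}
Return $w_n$ for a uniformly random $n\in\{1,\dots,N\}$.
\end{alg}

\begin{prop}
\label{prop:kernel}
In the two instances of Section \ref{sec:problem}, let $\cH$ be the reproducing kernel Hilbert space of a kernel $k$, and let the items have the form $k(\cdot,t)$. Then Algorithm \ref{alg:learn} can be run with $\poly(1/\eps,1/\beta)$ kernel evaluations and operations on matrices of polynomial size. Its output has the same gaps as a positive semidefinite metric and, in the simultaneous task, an ideal point of the form
\[
A=\sum_{i,j}a_{ij}\,k(\cdot,t_i)\otimes k(\cdot,t_j),\qquad u=\sum_ib_i\,k(\cdot,t_i),
\]
where the $k(\cdot,t_i)$ are the sampled items.
\end{prop}
\begin{proof}
Draw all items in advance. As in \cite{Mor25}, compute their coordinates in an orthonormal basis of their span from the Gram matrix. Every element of $\cK$ that the algorithms form is supported on this span, enlarged by the summand $\R$ in the simultaneous task. Indeed, $\Pi_{\cW}$ sets negative eigenvalues to zero and then rescales if necessary, while $\Pi_{\cV}(v)$ is a linear combination of $v$ and $\hat p$.

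In the simultaneous task, write $\hat w=\sum_j(e_j,r_j)\otimes(e_j,r_j)$ and put $A=\sum_je_j\otimes e_j$. The vector $\sum_jr_je_j$ lies in the range of $A$, so it equals $-Au$ for some $u$ in that range. The score of $\hat w$ then differs from $\frac14\Norm{y-u}_A^2$ by a constant.
\end{proof}

\section{Lower Bounds}
\label{sec:limits}
The two tasks behave alike in Theorem \ref{thm:main}, but they differ at exponentially small gaps.

\begin{prop}
\label{prop:hard}
Suppose that Theorem \ref{thm:log} held for Mahalanobis metric learning from triplets in Euclidean space, even only when $\nu_0(\beta)=0$. Then halfspaces on $b$-bit inputs in $\R^d$ with Massart noise $\eta<1/2$ could be learned to optimal error plus $\eps$, for every distribution, at cost $\poly(d,b,1/\eps,1/(1-2\eta))$.
\end{prop}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

Learning Massart halfspaces to optimal error takes superpolynomial time for statistical query algorithms \cite{NT22}, and for all algorithms if Learning with Errors is subexponentially hard \cite{DKMR22}.

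\begin{rmk}[Symmetry]
Without the symmetry of $\phi$, the triplet task contains halfspace learning. Let an item be a vector $\xi$ together with an independent fair bit, and let $\phi(x,y)$ be half the vector of $x$ times the bit of $y$. A query whose two bits differ asks for the sign of $\inn{\ws,\xi}$.
\end{rmk}

\begin{rmk}[The noise exponent]
An exponent of order $1/\alpha$ is necessary, whatever the running time. In the pair task, take two items of masses $p$ and $1-p$ whose scores differ by a constant, and let $|m|=p^{(1-\alpha)/\alpha}$ when they are compared. This is Tsybakov noise with $C_0=2$. The wrong order has regret of order $p$, and telling the two orders apart takes $\Omega(1/(pm^2))=\Omega(p^{1-2/\alpha})$ samples.
\end{rmk}

\section{Related Works}
\label{sec:related}

\paragraph{Kernelized Metric and Preference Learning}
Representer theorems were proved in \cite{CKTK10} for metric learning and in \cite{Mor25} for the simultaneous task. Generalization bounds for surrogate losses appear in \cite{JMN17,CMVN22} for Euclidean spaces and in \cite{TCMNV25} for kernels. The recovery guarantees of \cite{JMN17,CMVN22,OZDS26} assume a known link between gaps and answer probabilities. Pukdee, Balcan and Ravikumar \cite{PBR26} study what Bradley--Terry training recovers from general comparison data.

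\paragraph{Comparisons with Unknown Noise}
The closest earlier result is that of Ge, Juba and Vorobeychik \cite{GJV24}. They learn linear utilities under Tsybakov noise in finite dimension, for well-behaved isotropic distributions. They allow the two items to be dependent, whereas we use independence and need no regularity. The algorithms of \cite{XZSMD17,HKLM20} tolerate noisy comparisons but choose their queries. Ours only observe random ones.

\paragraph{Noisy Halfspaces}
For arbitrary distributions, efficient Massart learners reach error $\eta+\eps$ \cite{DGT19,CKMY20}, which can be far above the Bayes risk. We take from \cite{DKTZ20,DKKTZ21} the plan of learning by finding a reweighting that refutes the current hypothesis and passing it to online gradient descent; see also \cite{CKMY20}. Weighting by the inverse margin, and an inner loop that either finds a certificate or improves an auxiliary vector, both appear in \cite{DKKTZ21}. The analysis there rests on density and tail bounds. The inner loop of Theorem \ref{thm:certify} works for any distribution and in any dimension once a witness is available, and Theorem \ref{thm:witness} supplies the witness.

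\paragraph{Other Tools}
Comparing neighbors in a sorted sample, to test whether one variable is a function of another, is the idea behind Chatterjee's correlation coefficient \cite{Cha21}. Lemma \ref{lem:round} is a version of the outlier removal of \cite{BFKV98,DV04}. Theorem \ref{thm:log} also uses the shallow-cut ellipsoid method \cite{GLS88}.

\section{Conclusion}
\label{sec:con}
When items are sampled independently, kernelized metrics and ideal points can be learned in polynomial time under query-dependent noise, with no regularity of the item distribution and no model for the link function. Two questions remain. The exponent of $1/\eps$ in our analysis is in the hundreds, and we do not know whether an efficient algorithm can attain the optimal statistical rate. It would also be useful to characterize the query distributions that admit witnesses from unlabeled data, since the proof of Theorem \ref{thm:main} uses the structure of the queries only through Theorem \ref{thm:witness}.

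\appendix
\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:witness}}
\label{app:witness}
Attach to every item an independent uniform tag in $[0,1]$. Write $y\prec_xz$ if $f(x,y)<f(x,z)$, or if these scores are equal and $y$ has the smaller tag. Almost surely this totally orders any finite sample. We draw $T$ by one of two constructions, each chosen with probability $1/2$.

\paragraph{First Construction: Neighbors}
Accompany the query $(x,y,z)$ by $L-1$ auxiliary independent items. Let $B=1$ if $y\prec_xz$ and no auxiliary item lies between $y$ and $z$, and let $B=0$ otherwise.

Condition on $x$ and on the set of the other $L+1$ tagged items, sorted as $y_0\prec_x\dots\prec_xy_L$. By exchangeability, $(y,z)$ is a uniform ordered pair of distinct elements of this set. Hence $\PP(B=1)=1/(L+1)$. Given $B=1$, the query is distributed as $(x,y_{i-1},y_i)$, with $i$ independent and uniform on $\{1,\dots,L\}$. This law can be sampled directly. By telescoping,
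\begin{equation}
\label{eq:tele}
\E[\Ds\mid B=1]=\frac1L\,\E\big[\fs(x,y_0)-\fs(x,y_L)\big]\ge-\frac1L .
\end{equation}
Draw $Z'$ from the law of $Z$ given $B=1$, draw a uniform sign $\sigma$, and put
\[
T=B\cdot\frac{1+\sigma\inn{Z',Z}}2 .
\]

\paragraph{Second Construction: Landmarks}
Draw independent tagged items $\ell_1,\dots,\ell_L$ and $\ell'_1,\dots,\ell'_L$. Given $(x,y)$, let $\ell_j$ be the first unprimed landmark after $y$ in the order $\prec_x$. Then let $\ell'_{j'}$ be the first primed landmark after $x$ in the order $\prec_{\ell_j}$. Both orders are read cyclically. Call $(j,j')$ the \emph{type} of $(x,y)$. The \emph{class} of a query consists of the types of $(x,y)$ and $(x,z)$. Choose one of the $L^4$ classes uniformly, and let $T$ be the indicator that the query is in this class and $\Delta_f\le0$.

\medskip
Both weights vanish where $\Delta_f>0$. Suppose that $\Reg(f)\ge\eps$, and put
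\[
\omega=\E[T\Ds],\qquad V=\E[(\Ds)^2\mid B=1].
\]
We claim that at least one construction satisfies $\E\,\omega_+\ge\eps/(4L^4)$, where the expectation is over the construction. The mixture then has $\E\,\omega_+\ge4c(\eps)$. Since $\omega\le1$, this gives $\PP(\omega\ge2c(\eps))\ge2c(\eps)$, as required.

\paragraph{Case 1: $V^2\ge4/L$}
Let $\Sigma=\E[Z\otimes Z\mid B=1]$. By \eqref{eq:tele}, the first construction has
\[
\omega\ge\frac{\sigma\inn{Z',\Sigma\ws}-1/L}{2(L+1)} .
\]
Since $|\inn{Z',\ws}|\le1$ and $\Norm{\ws}\le1$,
\[
\E|\inn{Z',\Sigma\ws}|\ge\E\big[\inn{Z',\Sigma\ws}\inn{Z',\ws}\big]=\Norm{\Sigma\ws}^2\ge\inn{\ws,\Sigma\ws}^2=V^2 .
\]
Averaging over $\sigma$ and $Z'$ gives
\[
\E\,\omega_+\ge\frac{V^2/2-1/L}{2(L+1)}\ge\frac1{2L(L+1)}\ge\frac{\eps}{4L^4}.
\]

\paragraph{Case 2: $V^2<4/L$}
In this case, expectations include the landmarks. Condition on $x$ and on the set $\{y,\ell_1,\dots,\ell_L\}$. The item $y$ is uniform on this set, and so is its cyclic successor $\ell_j$. This has two consequences. First, $(x,\ell_j)$ is distributed as two independent tagged items. Second, $(y,\ell_j)$ is uniform among the $L$ neighboring pairs and the one pair that wraps around. Therefore
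\begin{equation}
\label{eq:move}
\E|\fs(x,y)-\fs(x,\ell_j)|\le\E\big[|\Ds|\ \big|\ B=1\big]+\frac1L\le\sqrt V+\frac1L\le3L^{-1/4}\le\frac\eps{16}.
\end{equation}

In the pair task, put $\bar f(x,y)=\fs(x,\ell_j)$. In the triplet task, put $\bar f(x,y)=\fs(\ell_j,\ell'_{j'})$. In both tasks, once the landmarks are fixed, $\bar f(x,y)$ depends only on the type of $(x,y)$.

For triplets, $(\ell_j,x)$ is a pair of independent tagged items and is independent of the primed landmarks. The argument for \eqref{eq:move} therefore also gives
\[
\E|\fs(\ell_j,x)-\fs(\ell_j,\ell'_{j'})|\le\eps/16 .
\]
Symmetry gives $\fs(x,\ell_j)=\fs(\ell_j,x)$. Thus $\E|\fs(x,y)-\bar f(x,y)|\le\eps/8$ in both tasks. The gap $\bar\Delta$ of $\bar f$ is constant on each class and satisfies $\E|\Ds-\bar\Delta|\le\eps/4$.

Exchanging $y$ and $z$ shows that $\E[(\Ds)_+\one\{\Delta_f\le0\}]=\Reg(f)/2\ge\eps/2$. Also, pointwise,
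\[
\Ds\one\{\bar\Delta>0\}\ge(\Ds)_+-|\Ds-\bar\Delta| .
\]
Summing over the classes on which $\bar\Delta>0$, we find that the second construction has
\[
L^4\,\E\,\omega_+\ge\E\big[\Ds\one\{\bar\Delta>0,\ \Delta_f\le0\}\big]\ge\frac\eps2-\frac\eps4 .
\]
This proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:certify}}
\label{app:certify}
The algorithm estimates $O(\tau^{-2})$ means of variables of norm at most one, so the cost bound follows from Appendix \ref{app:back}. Its output is at most $T$ because $|\Delta_v|\le1$ and $|h|\le1$. Assume that every estimate is accurate to $\tau/4$. Part (a) is then immediate from step 2(b).

Assume the hypotheses of (b). Then $\inn{\hat p,\ws}\ge3c/4$, so step 1 does not return $0$, and $\ws\in\cV$. Every $v\in\cV$ has $\E[T\Delta_v]\ge c/2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\E[U\Delta_v]=\E[T(\Delta_v)_+^2]\ge\big(\E[T(\Delta_v)_+]\big)^2\ge c^2/4 .
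\end{equation}
We show that every round that does not return satisfies
\begin{equation}
\label{eq:progress}
\inn{g,\ws-v}\ge\tau .
\end{equation}

If $\hat a_2\le-5\tau/4$, then $\inn{g,v}=a_2\le-\tau$, while $\inn{g,\ws}\ge0$ by \eqref{eq:basic}. This gives \eqref{eq:progress}.

Otherwise $a_1\le3\tau/2$ and $a_2\ge-3\tau/2$. The choice of $h$ gives
\[
a_1-a_2=\E[UhY]\ge\Norm{G}-\tau/2,
\]
so $\Norm G\le4\tau$. By \eqref{eq:basic},
\[
\E[U|\Ds|]\le\nu(\beta)+4\tau/\beta\le c^2/8 .
\]
Together with \eqref{eq:cs}, this gives $\inn{g,\ws-v}=\E[U\Delta_v]-\E[U\Ds]\ge c^2/8\ge\tau$.

Since $\Norm{\ws-v}\le2$, \eqref{eq:progress} implies $\inn{\hat g,\ws-v}\ge\tau/2$. Moreover $\Norm{\hat g}\le1$, and projection onto $\cV$ does not increase the distance to $\ws$. Each update therefore lowers $\Norm{v-\ws}^2$ by at least $\tau^2/2-\tau^2/4=\tau^2/4$. This quantity starts at no more than $4$, so there are at most $16/\tau^2$ updates. Hence some round returns in step 2(b). \qed

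\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
Since $c(\eps)=\Omega(\eps^{17})$ and $\eps\le1/2$, a large enough $C$ gives both $\nu(\beta)\le c^2/16$ and the cost bound.

Condition on $w_n=w$, and put $e=\E[|\Ds|\one\{|\Delta_w|<s\}]$. The weight $T'$ is supported on $\{\Delta_w\le-s\}$, where $R\Delta_w=-sT'$. Hence, for any outcome of steps 1 and 2, \eqref{eq:basic} gives
\begin{equation}
\label{eq:gain}
\E[RY(\Ds-\Delta_w)]\ge s\,\E[T'Y]+\lambda\beta\,(e-\nu(\beta))_+-\lambda s .
\end{equation}
Let $\Gamma(w)$ be the average of the left side over steps 1 and 2. We always have $\E[T'Y]\ge-1$. By Theorem \ref{thm:certify}(a), $\E[T'Y]<0$ has probability at most $\lambda$. Thus $\Gamma(w)\ge-2\lambda s$ for every $w$.

Now suppose that $\Reg(w)\ge\eps$. If $e\ge c$, the middle term of \eqref{eq:gain} is at least $\lambda\beta c/2=4\lambda s/\eps$. If $e<c$, Theorem \ref{thm:witness} shows that with probability at least $2c$,
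\[
\E\big[T\,\one\{\Delta_w\le-s\}\,\Ds\big]\ge2c-e\ge c .
\]
By Theorem \ref{thm:certify}(b), $\E[T'Y]\ge\tau$ then holds with overall probability at least $2c(1-\lambda)\ge c$. These outcomes contribute at least $cs\tau=4\lambda s/\eps$ to $\Gamma(w)$. In all cases,
\[
\Gamma(w)\ge\frac{4\lambda s}{\eps}\,\one\{\Reg(w)\ge\eps\}-2\lambda s .
\]
On the other hand, the bound \eqref{eq:ogd} for online gradient descent gives
\[
\frac1N\sum_{n=1}^N\E\,\Gamma(w_n)\le\frac1{\sqrt N}\le2\lambda s .
\]
Combining the two displays yields $\frac1N\sum_n\PP(\Reg(w_n)\ge\eps)\le\eps$. \qed

\subsection{Proof of Theorem \ref{thm:log}}
\label{app:log}
We drop the dummy item and write $\phi(y)$, $f(y)$ and $\fs(y)$. The plan is to show that a wrong score has large regret on some set of items after a linear change of features. Theorems \ref{thm:witness} and \ref{thm:certify} then give a certificate, which yields a cut for the ellipsoid method.

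The algorithm has polynomially many randomized steps. Each can be given failure probability $\delta$ at a cost factor $\poly(\log(1/\delta))$. We choose $\delta$ for a union bound and assume that no step fails. Put
\[
n=D+1,\quad \Lambda=\log_2(1/\gamma),\quad k=\lceil64\Lambda/\eps\rceil,\quad \delta_2=\frac{\eps}{24k^3},\quad \delta_1=\frac{\delta_2}{72n^2\Lambda},
\]
and let $\psi(y)=(\phi(y),1/2)\in\R^n$. Items carry tags as in Appendix \ref{app:witness}, and $\mu$ also denotes the law of a tagged item. For a set $S$ of tagged items, define
\begin{align*}
\lo(S)&=\inf\{t:\mu(S\cap\{\fs\le t\})\ge\delta_1\},\\
\hi(S)&=\sup\{t:\mu(S\cap\{\fs\ge t\})\ge\delta_1\},
\end{align*}
and the \emph{spread} $\sigma(S)=\max\{\gamma,\hi(S)-\lo(S)\}$. The spread lies in $[\gamma,1]$ and is nondecreasing in $S$. Outside a subset of mass at most $2\delta_1$, the values of $\fs$ on $S$ lie in an interval $J(S)$ of length $\sigma(S)$ with center in $[-1/2,1/2]$. These quantities are used only in the analysis.

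\begin{lem}
\label{lem:round}
Given a set $W$ by a membership test, one can compute at cost $\poly(M)$ a set $S\subseteq W$ and an invertible matrix $F$ with the following properties. We have $\mu(W\setminus S)\le\delta_2$, and $\Norm{F\psi}\le1$ on $S$. Moreover, there is a vector $u$ with $\Norm u\le\sigma(S)/\delta_1$ such that $\inn{u,F\psi}-\fs$ is constant.
\end{lem}
\begin{proof}
Start from $S=W$ and $F=I$. Estimate
\[
\Sigma=\E[\one_S\,(F\psi)(F\psi)^{\top}]+\gamma^2FF^{\top}
\]
to within $\delta_1$ in operator norm. Stop if the least eigenvalue of the estimate is at least $5\delta_1$. Otherwise take a corresponding unit eigenvector $e$, so that $e^{\top}\Sigma e\le6\delta_1$. Remove from $S$ the items with $\inn{e,F\psi}^2>1/(3n)$. By Markov's inequality their mass is at most $18n\delta_1$. Replace $F$ by $(1+1/n)^{-1/2}(I+ee^{\top})F$ and repeat.

Since $\Norm{(I+ee^{\top})v}^2=\Norm v^2+3\inn{e,v}^2$, the update preserves $\Norm{F\xi}\le1$ for every $\xi$ with $\inn{e,F\xi}^2\le1/(3n)$. This covers $\xi=\psi(y)$ for each remaining item. It also covers every $\xi$ with $\Norm\xi\le\gamma$, because $\gamma^2\Norm{F^{\top}e}^2\le6\delta_1\le1/(3n)$. Hence $|\det F|\le\gamma^{-n}$ throughout. Each update multiplies the determinant by $2(1+1/n)^{-n/2}>2^{1/4}$. There are therefore at most $4n\Lambda$ updates, and the mass removed is at most $72n^2\Lambda\delta_1=\delta_2$.

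At termination $\Sigma\succeq4\delta_1I$. Let $t$ be the center of $J(S)$ and put $u=F^{-\top}(\ws,-2t)$. Then $\inn{u,F\psi}=\fs-t$, and $|\fs-t|\le\Norm u$ on $S$. Thus
\[
4\delta_1\Norm u^2\le\E[\one_S(\fs-t)^2]+2\gamma^2\le\sigma(S)^2/4+2\delta_1\Norm u^2+2\gamma^2 .
\]
This gives $\Norm u^2\le2\sigma(S)^2/\delta_1\le\sigma(S)^2/\delta_1^2$.
\end{proof}

\begin{lem}
\label{lem:zoom}
Given a score $f$, one can compute at cost $\poly(M)$ a list of outputs $(S,F)$ of Lemma \ref{lem:round} with the following property. If $\PP(|\Ds|>2\gamma,\ \Delta_f\Ds\le0)>\eps$, then some $S$ in the list satisfies
\begin{equation}
\label{eq:zoom}
\PP\big(y,z\in S,\ \Ds>\sigma(S)/8,\ \Delta_f\le0\big)>\delta_1^2 .
\end{equation}
\end{lem}
\begin{proof}
Order the tagged items by $f$, breaking ties by tags. Using empirical quantiles, divide them into consecutive intervals $I_1,\dots,I_k$, each of mass at most $2/k$. For $i\le j$, put $W_{ij}=I_i\cup\dots\cup I_j$. In order of decreasing $j-i$, obtain $S_{ij}$ by applying Lemma \ref{lem:round} to $W_{ij}\cap S_{i-1,j+1}$, or to $W_{ij}$ if $i=1$ or $j=k$. Then
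\[
S_{i+1,j-1}\subseteq S_{ij},\qquad\mu(W_{ij}\setminus S_{ij})\le k\delta_2 .
\]
Suppose that \eqref{eq:zoom} fails for every $S_{ij}$. Call $(y,z)$ a \emph{mistake} if $|\Ds|>2\gamma$ and $\Delta_f\Ds\le0$. This notion is symmetric in $y$ and $z$. It suffices to bound by $\eps/2$ the total mass of mistakes in the rectangles $I_i\times I_j$ with $i\le j$.

Call $(i,j)$ \emph{exceptional} if $j-i\le1$ or $\sigma(S_{ij})>2\sigma(S_{i+1,j-1})$. For a fixed value of $i+j$, the spreads are monotone and lie in $[\gamma,1]$, so at most $\Lambda+1\le2\Lambda$ index pairs are exceptional. The exceptional rectangles have total mass at most $2k\cdot2\Lambda\cdot4/k^2\le\eps/4$.

Fix a non-exceptional $(i,j)$, and write $S=S_{ij}$, $S'=S_{i+1,j-1}$ and $\sigma=\sigma(S)$. Pairs in $I_i\times I_j$ with an item outside $S$ have mass at most $2k\delta_2$. We claim that the mistakes among the other pairs have mass at most $4\delta_1$.

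If $\sigma\le2\gamma$, a mistake has an item whose true score is outside $J(S)$, and the claim follows.

If $\sigma>2\gamma$, then $\sigma(S')\ge\sigma/2>\gamma$, so $\hi(S')-\lo(S')\ge\sigma/2$. The sets $S'\cap\{\fs\le\lo(S')\}$ and $S'\cap\{\fs\ge\hi(S')\}$ each have mass at least $\delta_1$, and both lie between $I_i$ and $I_j$ in the order. An item $y\in S\cap I_i$ with $\fs(y)>\lo(S')+\sigma/8$ forms a pair counted in \eqref{eq:zoom} with every member of the first set. Such items therefore have mass at most $\delta_1$. Using the second set, the items $z\in S\cap I_j$ with $\fs(z)<\hi(S')-\sigma/8$ also have mass at most $\delta_1$. Every remaining pair has $\fs(z)-\fs(y)\ge\sigma/4$. If it is a mistake, then $(z,y)$ is counted in \eqref{eq:zoom}. The total is at most $2\delta_1+\delta_1^2$, which proves the claim.

The non-exceptional rectangles thus contribute at most $k^2(2k\delta_2+4\delta_1)\le6k^3\delta_2=\eps/4$.
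\end{proof}

We can now describe the algorithm. With $c(\cdot)$ as in Theorem \ref{thm:witness}, put
\[
\eps'=\frac{\delta_1^3}{16},\quad c=\delta_1^2\,c(\eps'),\quad \tau=\frac{\beta c^2}{64},\quad \gamma'=\frac{c\gamma}8,\quad \theta=\frac{\tau}{16D^2},\quad \zeta=\frac{\theta\tau}{16}.
\]
For large $C$ we have $\nu_0(\beta)\le c^2/16$. Let $K=\{v\in\cW:\Norm{v-\ws}\le\gamma'\zeta\}$. Contracting $\cW$ toward $\ws$ shows that $K$ contains a ball of radius $\gamma\gamma'\zeta/2$.

We maintain an ellipsoid $\{w+Q\xi:\Norm\xi\le1\}$ that contains $K$, starting from the unit ball. If $w\notin\cW$, projection gives a separating hyperplane, and we make a central cut. Suppose that $w\in\cW$, and put $r=\Norm{Q^{\top}Z}$. Then $|\Ds-\Delta_w|\le r$.

\paragraph{Finding a Certificate}
Apply Lemma \ref{lem:zoom} to the score of $w$. Estimate each $\mu(S)$ to within $\delta_1/4$, and discard $S$ if the estimate is below $\delta_1/2$. The remaining laws $\mu(\cdot\mid S)$ can be sampled by rejection. For each remaining $(S,F)$, repeat the following $O(\log(1/\delta)/c(\eps'))$ times.
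\begin{enumerate}
\item Draw $T$ by Theorem \ref{thm:witness} for the score of $w$, with item law $\mu(\cdot\mid S)$, features $F\psi/2$ and accuracy $\eps'$. Set $T=0$ unless $y,z\in S$.
\item Run Algorithm \ref{alg:certify} on $T\,\one\{r\ge\gamma'\}$ with parameters $c,\beta,\delta$, using the original query law and the vector
\[
Z_S=\tfrac12\,\one\{y,z\in S\}\,F(\psi(y)-\psi(z)).
\]
\end{enumerate}
If every run returns $0$, output $w$.

Suppose that $w$ violates the conclusion of the theorem. Take $S$ satisfying \eqref{eq:zoom}, and take $u$ from Lemma \ref{lem:round}. Then $\mu(S)>\delta_1$, so $S$ is not discarded. On $S\times S$, the unit vector $u/\Norm u$ has gap $\Ds/(2\Norm u)$ for the features $F\psi/2$. This gap is at most one, so \eqref{eq:zoom} forces $2\Norm u>\gamma/8$. With respect to this target and $\mu(\cdot\mid S)$, the score of $w$ has regret at least
\[
\delta_1^2\cdot\frac{\sigma(S)/8}{2\Norm u}\ge\eps' .
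\]
Hence some repetition has $\E[T\Ds]/(2\Norm u)\ge2c(\eps')\mu(S)^2\ge2c$. Where $T>0$ and $r<\gamma'$, we have
\[
\Ds\le\Delta_w+r<\gamma'\le2c\Norm u .
\]
Therefore $\E[T\one\{r\ge\gamma'\}\Ds]/(2\Norm u)\ge c$. The gap $\inn{u/\Norm u,Z_S}$ satisfies \eqref{eq:N}, and its profile $\nu$ is at most $\nu_0$. By Theorem \ref{thm:certify}(b), this run does not return $0$. Thus the algorithm never outputs such a $w$.

\paragraph{Turning a Certificate into a Cut}
If some run returns $T'\ne0$, then $\E[T'Y]\ge\tau$, and $T'$ is supported on $\{\Delta_w\le0,\ r\ge\gamma'\}$. On this support let $X=Q^{\top}Z/r$, which is a unit vector. Consider the $2D+1$ weights
\[
R_0=T'\,\one\{\Delta_w\le-\theta r\}\,\frac{\theta r}{|\Delta_w|},\qquad
R_{j,\pm}=T'\,\one\{\Delta_w>-\theta r\}\,(X_j)_{\pm}.
\]
For each such weight $R$, put $G_R=\E[RYX]$ and $b_R=\E[RY\Delta_w/r]$. Note that $|R\Delta_w/r|\le\theta$. We claim that one of them satisfies
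\begin{equation}
\label{eq:depth}
\Norm{G_R}/(2D)-b_R\ge\theta\tau/2=8\zeta .
\end{equation}
If $\E[T'Y\one\{\Delta_w\le-\theta r\}]\ge\tau/2$, then $b_{R_0}\le-\theta\tau/2$, which suffices. Otherwise, since $\sum_jX_j^2=1$,
\[
\sum_{j=1}^D\big((G_{R_{j,+}})_j-(G_{R_{j,-}})_j\big)=\E[T'Y\one\{\Delta_w>-\theta r\}]\ge\tau/2 .
\]
Some $R=R_{j,\pm}$ then has $\Norm{G_R}\ge\tau/(4D)$, and the left side of \eqref{eq:depth} is at least $2\theta-\theta$. This proves the claim.

Estimate every $G_R$ and $b_R$ to within $\zeta$, and choose $R$ with $\Norm{\hat G_R}/(2D)-\hat b_R\ge6\zeta$. Let $v=w+Q\xi\in K$. On the support of $R$ we have $|\Delta_v-\Ds|/r\le\zeta$, so \eqref{eq:N} gives
\[
\inn{G_R,\xi}=\E[RY\Delta_v/r]-b_R\ge-\zeta-b_R .
\]
Consequently
\[
\inn{\hat G_R,\xi}\ge-\hat b_R-3\zeta\ge3\zeta-\Norm{\hat G_R}/(2D).
\]
In particular $\hat G_R\ne0$, and we have a shallow cut that retains $K$.

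By Appendix \ref{app:back}, each cut reduces the volume by a factor $e^{-\Omega(1/D)}$. Since the ellipsoid always contains $K$, the algorithm outputs a parameter after $O(D^2\log(1/(\gamma\gamma'\zeta)))$ rounds. Each round costs $\poly(M/\beta)$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}
\label{app:hard}
Let $(\xi,Y_0)$ be an example of the halfspace problem, and put $\beta=\min\{1/2,1-2\eta\}$. After adding a constant coordinate and rescaling, we may assume that $\xi\in\R^d$, $\Norm\xi\le1/2$, and that the target is $\sgn\inn{a,\xi}$ for a unit vector $a$. By Cramer's rule, $a$ can be chosen so that $|\inn{a,\xi}|\ge\gamma_0=2^{-\poly(d,b)}$ on all inputs.

Items lie in $\R^{d+2}$. Each with probability $1/3$, an item is $e=(0,0,1)$, or $-e$, or $(\xi,t,0)$, where $\xi$ comes from a fresh example and $t$ is independent and uniform on $[0,1/2]$. For $\rho\in(0,1/4)$ and $\bar a=(a,0,0)$, the true metric is
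\[
A=I+\rho(\bar a\otimes e+e\otimes\bar a)\succ0 .
\]
We compute gaps before normalization. The query $((\xi,t,0),-e,e)$ has gap $4\rho\inn{a,\xi}$. Answer it with the label $Y_0$ of $\xi$, and answer its mirror image with $-Y_0$. Answer every other query by the sign of its Euclidean gap, using a fair coin if $y=z$.

The Euclidean gap differs from the gap of $A$ by at most $8\rho$. Consider one of these other queries with $y\ne z$. If all its items are $\pm e$, its Euclidean gap is $\pm4$. Otherwise $y$ or $z$ carries a uniform coordinate $t$. Given everything else, the Euclidean gap is then $\pm(t-t_0)^2$ plus a constant, so it lies in $[-8\rho,8\rho]$ with probability $O(\sqrt\rho)$. Hence each simulated sample is within total variation distance $O(\sqrt\rho)$ of a triplet model for $A$ in which these other queries are noiseless. That model satisfies \eqref{eq:N} and $\nu_0(\beta)=0$.

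Run the supposed learner with $\gamma=\rho\gamma_0/\poly(d)$, where the polynomial accounts for normalization. It draws $N=\poly(d,b,1/\eps,1/\beta,\log(1/\rho))$ samples. We can choose $\log(1/\rho)$ polynomially large so that $N\sqrt\rho\le\eps$. The learner then succeeds on the simulated data with probability $1-O(\eps)$.

Classify $\xi$ by the learner's prediction on $((\xi,t,0),-e,e)$ with a random $t$. Queries of this form have probability $1/27$, so this classifier disagrees with the target with probability at most $27\eps$. Rescaling $\eps$ completes the proof. \qed

\section{Background}
\label{app:back}

\paragraph{Means in Hilbert Space}
The average of $n$ independent copies of a random vector of norm at most one has expected distance at most $n^{-1/2}$ from its mean. By McDiarmid's inequality, $O(\zeta^{-2}\log(2/\delta))$ copies give accuracy $\zeta$ with probability at least $1-\delta$, in any dimension.

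\paragraph{Online Gradient Descent}
Let $\Norm{g_n}\le1$, $w_1=0$ and $w_{n+1}=\Pi_{\cW}(w_n+g_n/\sqrt N)$. Then \cite{Zin03}
\begin{equation}
\label{eq:ogd}
\sum_{n=1}^N\inn{g_n,\ws-w_n}\le\sqrt N .
\end{equation}
This follows by summing $\Norm{w_{n+1}-\ws}^2\le\Norm{w_n-\ws}^2-2\inn{g_n,\ws-w_n}/\sqrt N+1/N$.

\paragraph{Shallow Cuts}
Let $D\ge2$, and let $g\in\R^D$ be a unit vector. The set $\{\xi:\Norm\xi\le1,\ \inn{g,\xi}\ge-1/(2D)\}$ lies in an explicitly computable ellipsoid whose volume is at most $e^{-\Omega(1/D)}$ times that of the unit ball \cite[Section 3.3]{GLS88}.

\end{document}
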